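\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\na}{\nabla}
\newcommand{\ls}{\lesssim}
\newcommand{\lam}{\lambda}

\title{Dimension-Free Rates for Cyclic Coordinate Descent on Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The methods PolyCD and PolyCDwA of Mazumder and Wang minimize a smooth convex function over a polytope by cycling through its $M$ vertices. We improve their convergence rates without changing either algorithm. For PolyCD with gradient steps, the factor $M$ in the rate $O(MLD^2/t)$ can be replaced, on every polytope, by a spectral constant $\rho_S\le M$. This constant is at most $2$ for the simplex and the $\ell_1$-ball. On these two sets, the known linear rate of PolyCDwA requires $O(M^2\log(1/\epsilon))$ cycles for a fixed condition number. We prove that $O(s^2\log(1/\epsilon))$ cycles suffice, from any starting point and in any dimension, when the solution has $s$ nonzero entries and the constraint is active. Lower bounds show that the dependence on $\rho_S$ and on $s$ is optimal.
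\end{abstract}

\section{Introduction}

Cyclic coordinate descent (CD) is a standard tool in sparse estimation, where a few dozen passes over the variables often suffice. Its worst-case guarantees, in contrast, usually deteriorate with the number of variables. The same discrepancy arises for the problem
\begin{equation}\label{prob}
\min\ f(x)\quad\text{s.t.}\quad x\in S=\mathrm{conv}\{v^1,\dots,v^M\}\subseteq\R^d,
\end{equation}
where $f$ is convex and $L$-smooth and $S$ has diameter $D$. For \eqref{prob}, Mazumder and Wang \cite{MW} introduced PolyCD, which moves toward each vertex in turn, and PolyCDwA, which may also move away from it. They proved that the optimality gap after $t$ cycles is $O(MLD^2/t)$. If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, they proved that PolyCDwA halves the gap every $O(\kappa MD^2/\psi_S^2)$ cycles, where $\psi_S$ is the facial distance \cite{PR}. On the simplex and the $\ell_1$-ball this is $O(\kappa M^2)$.

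Their experiments have tens of thousands of vertices, yet need only $10$ to $50$ cycles. They note that $M$ can be reduced if \emph{all iterates} are supported on a small set of vertices, but the algorithms do not enforce this. We prove the following bounds on the number of cycles needed for accuracy $\epsilon$, with no assumption on the iterates.

\begin{center}\small
\begin{tabular}{|l|c|c|c|}\hline
& Bound in \cite{MW} & New bound & Lower bound\\\hline
PolyCD, gradient steps, any $S$ & $MLD^2/\epsilon$ & $\rho_SLD^2/\epsilon$ & $\rho_SLD^2/\epsilon$\\
\quad on the simplex or $\ell_1$-ball & $MLD^2/\epsilon$ & $LD^2/\epsilon$ & \\
PolyCDwA, simplex or $\ell_1$-ball & $\kappa M^2\log\frac1\epsilon$ & $\kappa^{O(1)}s^2\log\frac1\epsilon$ & $\kappa s^2\log\frac1\epsilon$\\\hline
\end{tabular}
\end{center}

The factor $M$ in \cite{MW} comes from \emph{drift}: many short steps can carry the iterate far within a cycle while barely decreasing $f$. We control drift by accounting for it over many cycles.

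\subsection{Related literature}
To our knowledge, the bounds of \cite{MW} are the best previously available for these two algorithms.

\subsubsection{Frank--Wolfe methods}
The Frank--Wolfe (FW) method has rate $O(LD^2/t)$ \cite{J}, and its away-step variant converges linearly for strongly convex objectives \cite{LJ}. Linear rates governed by the sparsity of the solution were obtained by Garber and Meshi \cite{GM}; see \cite{G26,LCR} for recent developments. These methods select a vertex using a full gradient. One can also obtain the FW rate by changing the cyclic scheme, for instance by inserting a FW step after each cycle, or by accepting only vertices that pass a threshold, as in lazy FW methods \cite{BPZ}. Our results concern the original cyclic iterations.

\subsubsection{Coordinate descent methods}
For separable constraints, the dimension factor in the rate of cyclic CD \cite{BT} can be made polylogarithmic for quadratics \cite{SH,LZ} or with suitably short steps \cite{CC}. It disappears under an isotonicity assumption \cite{ST}. Rates that depend only on the optimal support are known locally, after identification under nondegeneracy \cite{K}. Gladin and Ibodova \cite{GI} give global instance-dependent rates for box-constrained quadratics. For one linear equality with bounds, Lee and Yun \cite{LY} prove a global linear rate for almost cyclic 2-CD, with constants that depend on the dimension.

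We borrow three ideas. The lower bound for PolyCDwA reduces to the slow Gauss--Seidel example of Sun and Ye \cite{SY}. The lower bound for PolyCD uses slowly turning directions, a familiar device for cyclic projections (see e.g.\ \cite{E}). The potential in Appendix~\ref{sec:light} is modeled on Glimm's interaction functional for conservation laws \cite{Gl}.

\subsection{Notations and preliminaries}
The norm $\|\cdot\|$ is Euclidean, $e_j$ is a coordinate vector, $[M]=\{1,\dots,M\}$ and $a_+=\max\{a,0\}$. We write $\Delta_d$ for the standard simplex and $B_d$ for the unit $\ell_1$-ball. Smoothness and strong convexity are required only on $S$. A minimizer is denoted by $x^*$, and $f^*=f(x^*)$. We set $x^t=x^{t,0}$ and $h_t=f(x^t)-f^*$.

Sections~\ref{sec:cd} and \ref{sec:away} state the results for PolyCD and PolyCDwA, and Section~\ref{sec:app} gives applications. The proofs are in the appendices.

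\section{Polyhedral coordinate descent (PolyCD)}\label{sec:cd}

Starting from $x^{0,0}\in S$, cycle $t$ of PolyCD computes
\begin{equation}\label{update}
x^{t,i}=x^{t,i-1}+\alpha_{t,i}(v^i-x^{t,i-1}),\qquad i=1,\dots,M,
\end{equation}
and sets $x^{t+1,0}=x^{t,M}$. With $x=x^{t,i-1}$, the step size minimizes one of the following over $\alpha\in[0,1]$:
\begin{align}
&f(x+\alpha(v^i-x)) &&\text{(exact line search)},\label{els}\\
&\alpha\la\na f(x),v^i-x\ra+\tfrac{L\alpha^2}{2}\|v^i-x\|^2 &&\text{(gradient step)}.\label{grad}
\end{align}

\subsection{Convergence guarantees}
For $c\in\R^d\setminus\{v^1,\dots,v^M\}$ define
\[
\rho(c)=\lam_{\max}\Big(\sum_{i=1}^M\frac{(v^i-c)(v^i-c)^\top}{\|v^i-c\|^2}\Big),\qquad \rho_S=\inf_c\rho(c).
\]
We always have $1\le\rho_S\le M$. The choice $c=0$ gives $\rho_{\Delta_d}=1$ and $\rho_{B_d}\le2$.

\begin{theorem}[Sublinear rate]\label{thm:sub}
Let $f$ be convex and $L$-smooth on $S$. PolyCD with gradient steps \eqref{grad} satisfies
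\[
f(x^t)-f^*\le\frac{2600\,\rho_SLD^2}{t}\qquad\text{for all }t\ge1.
\]
\end{theorem}

Up to the absolute constant, this replaces $M$ by $\rho_S$ in \cite[Theorem 2.1(2)]{MW} under the same hypotheses. The points $v^i$ need not be extreme. The next theorem shows that $\rho_S$ cannot be removed, and that the restriction to gradient steps is necessary.

\begin{theorem}[Lower bounds]\label{thm:sublow}
There is an absolute constant $c>0$ such that, for every even $M\ge6$ and every $t\ge M$, the following hold for suitable convex quadratics and starting points.

(1) On a polygon with $M$ vertices, PolyCD with either step-size rule has $h_t\ge cMLD^2/t\ge c\rho_SLD^2/t$.

(2) On $\Delta_M$, PolyCD with exact line search has $h_t\ge c\sqrt M\,LD^2/t$.
\end{theorem}

\section{PolyCD with away steps (PolyCDwA)}\label{sec:away}

PolyCDwA maintains weights $\lam\in\Delta_M$ with $x=\sum_j\lam_jv^j$. It performs \eqref{update} together with $\lam\leftarrow(1-\alpha)\lam+\alpha e_i$. The step size minimizes \eqref{els} or \eqref{grad} over the larger interval $[-\lam_i/(1-\lam_i),1]$. At the left endpoint the weight of $v^i$ becomes zero. If $\lam_i=1$, the step has no effect and we take $\alpha=0$.

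\subsection{Computational guarantees}

\begin{theorem}[Dimension-free linear rate]\label{thm:lin}
There is an absolute constant $c_0$ with the following property. Let $S=\Delta_d$ or $S=B_d$, let $f$ be $L$-smooth and $\mu$-strongly convex on $S$, and let $\kappa=L/\mu\ge1$. Suppose that $\|x^*\|_1=1$ and that $x^*$ has $s$ nonzero entries. Then PolyCDwA, with either step-size rule and any initialization, satisfies
\[
f(x^t)-f^*\le2\exp\Big(-\frac{t}{(2\kappa)^{c_0}s^2}\Big)\big(f(x^0)-f^*\big)\qquad\text{for all }t\ge0.
\]
\end{theorem}

The condition $\|x^*\|_1=1$ is automatic on the simplex. On the ball it says that the constraint is active. We assume neither strict complementarity nor a lower bound on the nonzero entries of $x^*$, and the iterates may be dense.

\begin{theorem}[Lower bound]\label{thm:linlow}
There are absolute constants $s_0,C$ with the following property. Let $d\ge s\ge s_0$, $\kappa\ge1$ and $t\ge1$, and fix either set and either step-size rule. There are a quadratic $f$ satisfying the hypotheses of Theorem~\ref{thm:lin} and an initialization such that
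\[
h_t\ge\tfrac12\exp\big(-Ct/(\kappa s^2)\big)h_0>0.
\]
\end{theorem}

Thus, for fixed $\kappa$ and small $\epsilon$, the worst-case number of cycles needed to reduce the gap by a factor $\epsilon$ is $\Theta(s^2\log(1/\epsilon))$ in every dimension. Taking $s=d$ also shows that \cite[Theorem 3.2]{MW} is tight for dense solutions.

A better error bound alone does not give Theorem~\ref{thm:lin}. Using Lemma~\ref{lem:sparse} in place of the facial distance in the argument of \cite{MW} reduces $\kappa M^2$ only to $\kappa Ms$. We have not optimized $c_0$, so the latter bound may be preferable when $\kappa$ is large. We do not determine the optimal dependence on $\kappa$, or the rate of PolyCDwA without strong convexity.

\section{Applications}\label{sec:app}

\subsection{Optimization on the unit simplex}
For a loss $\sum_{i=1}^n g(a_i^\top x)$ on $\Delta_d$, a cycle costs $O(d(n+d))$ operations \cite{MW}. For dense data with $n\ge d$, this is the order of one gradient evaluation. Theorem~\ref{thm:sub} therefore gives PolyCD the same order of guarantee as FW for the same work, a gain of a factor $d$ over \cite{MW}.

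\subsection{Optimization on the $\ell_1$-norm ball}
After scaling, Theorems~\ref{thm:sub} and \ref{thm:lin} apply to balls of any radius. In particular, PolyCD with gradient steps has $h_t\le5200LD^2/t$ for $\ell_1$-constrained linear and logistic regression.

The same bound holds with \emph{exact line search} for $f(x)=\frac12\|Ax-b\|^2$ if all columns of $A$ have the same norm $a>0$. Indeed, the points $Ax^{t,i}$ are then PolyCD iterates with gradient steps for the $1$-smooth function $\frac12\|y-b\|^2$ and the points $\pm Ae_j$. Their hull has diameter $2a$ and $\rho(0)=2L/a^2$, where $L=\|A\|^2$. Theorem~\ref{thm:sub} gives $h_t\le2600\cdot8L/t=5200LD^2/t$.

\appendix

\section{Proof of Theorem \ref{thm:sub}}

It suffices to prove the bound with $\rho=\rho(c)$ for a fixed $c$. Translate so that $c=0$, and put $u_i=v^i/\|v^i\|$. Then
\begin{equation}\label{bessel}
\sum_i\la u_i,z\ra^2\le\rho\|z\|^2,\qquad\Big\|\sum_i\beta_iu_i\Big\|\le\sqrt\rho\,\|\beta\|.
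\end{equation}
Let $\delta_t^2=\sum_i\|x^{t,i}-x^{t,i-1}\|^2$. By Lemma~\ref{lem:basic}, $\delta_t^2\le2(h_t-h_{t+1})/L$. We first show that a large drift forces a decrease of $\|x\|$.

\begin{lemma}\label{lem:drift}
For all $t$ and $i$, $\ \|x^{t,i}-x^t\|\le\|x^t\|-\|x^{t+1}\|+17\sqrt\rho\,\delta_t$.
\end{lemma}

\begin{proof}
Write $x_i=x^{t,i}$, $\ell_i=\|x_i-x_{i-1}\|$ and $\xi=2\sqrt{2\rho}\,\delta_t$. Let $K(y)$ be the closed cone of half-angle $\pi/6$ around $y$, with $K(0)=\{0\}$. Call step $i$ \emph{far} if $\|v^i-x_{i-1}\|\ge\|v^i\|/2$, and \emph{near} otherwise. Let $\theta_{a,b}\in[0,1]$ be the product of $1-\alpha_{t,i}$ over the far steps $a<i\le b$. We claim that
\begin{equation}\label{cone}
x_a,\dots,x_{b-1}\in K(x_a)\quad\Longrightarrow\quad\|x_b-\theta_{a,b}x_a\|\le\xi.
\end{equation}
A far step has the form $x_i=(1-\alpha_{t,i})x_{i-1}+\beta_iu_i$ with $0\le\beta_i\le2\ell_i$. A near step adds a vector of length $\ell_i$. For a near step, $x_{i-1}\neq0$ and its angle with $u_i$ is less than $\pi/6$. Hence $x_a\ne0$ and $\la u_i,x_a\ra\ge\|x_a\|/2$, so there are at most $4\rho$ near steps in $(a,b]$ by \eqref{bessel}. Unrolling the recursion multiplies each added vector by a number in $[0,1]$. Therefore
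\[
\|x_b-\theta_{a,b}x_a\|\le2\sqrt\rho\Big(\sum_{\rm far}\ell_i^2\Big)^{1/2}+2\sqrt\rho\Big(\sum_{\rm near}\ell_i^2\Big)^{1/2}\le\xi,
\]
which proves \eqref{cone}.

If the whole cycle stays in $K(x_0)$, then
\[
\|x_i-x_0\|\le(1-\theta_{0,M})\|x_0\|+\xi\le\|x_0\|-\|x_M\|+2\xi.
\]
Otherwise let $x_b$ be the first iterate outside $K(x_0)$. Its distance from the ray through $x_0$ is at least $\|x_b\|/2$, so \eqref{cone} gives $\|x_b\|\le2\xi$. Restart the argument from $x_b$, and again at every later exit. Every restart point has norm at most $2\xi$, so $\|x_i\|\le3\xi$ for all $i\ge b$. Using \eqref{cone} for $i<b$, we obtain for every $i$
\[
\|x_i-x_0\|\le\|x_0\|+3\xi\le\|x_0\|-\|x_M\|+6\xi.
\]
Finally, $12\sqrt2<17$.
\end{proof}

We now prove the theorem. Let $v^j$ minimize $\la\na f(x^t),\cdot\ra$ over $S$, and put $y=x^{t,j-1}$ and $\ell=\|x^{t,j}-y\|$. Optimality in \eqref{grad} gives $\la\na f(y),x^{t,j}-v^j\ra\le L\ell(D-\ell)$. By smoothness and convexity,
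\begin{align*}
f(x^{t,j})&\le f(y)+\la\na f(y),v^j-y\ra+LD\ell\\
&\le f(x^t)+\la\na f(y),v^j-x^t\ra+LD\ell\ \le\ f^*+LD(\|y-x^t\|+\ell).
\end{align*}
Lemma~\ref{lem:drift} now yields $h_{t+1}\le LD(\|x^t\|-\|x^{t+1}\|+18\sqrt\rho\,\delta_t)$. Sum over $k\le t<2k$. The norms telescope to at most $D$, so
\[
kh_{2k}\le LD^2+18D\sqrt{2\rho Lk(h_k-h_{2k})}.
\]
With $H_k=kh_k/(\rho LD^2)$, this gives $H_{2k}/2\le1+18\sqrt{2H_k-H_{2k}}$. If $H_k\le1300<H_{2k}$, then $649<18\sqrt{1300}$, which is false. Since $H_1\le1$ by Lemma~\ref{lem:basic}, we have $H_k\le1300$ whenever $k$ is a power of two. Monotonicity of $h_t$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:lin}}

Scale $f$ so that $\mu=1$ and $L=\kappa$. In this appendix, $X\ls Y$ means $X\le(2\kappa)^cY$ for an absolute constant $c$, and $O(\cdot)$, $\gtrsim$ and $\asymp$ are understood in the same way. The hidden factors never depend on $d$, on $s$, or on the parameters $T,\tau$ below. The vertices are unit vectors, any two are orthogonal or opposite, and they satisfy \eqref{bessel} with $\rho=2$.

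\begin{proposition}\label{prop}
There are $\tau\in(0,1/2]$ with $1/\tau\ls1$ and an integer $T$ with $s\le T\ls s$ such that $h_{t_0+T+4}\le(1-\tau^2/T)h_{t_0}$ for all $t_0\ge1$.
\end{proposition}

Iterating gives $h_t\le2\exp\big(-\tau^2t/(T(T+4))\big)h_0$, which proves Theorem~\ref{thm:lin}.

To prove the proposition, we suppose that $T+4$ cycles make little progress and show that their drift is small on average. We first rescale the weights so that a step changes only one of them. We then bound the drift separately for vertices of large and small weight.

\subsection{Setup and one-step estimates}
Let $\lam^*$ be the weight vector of $x^*$ from Lemma~\ref{lem:sparse}. Define
\[
\phi_j(x)=\la\na f(x),v^j-x\ra,\qquad g_j=\phi_j(x^*)\ge0,\qquad p(x)=\la\na f(x),x\ra-\la\na f(x^*),x^*\ra.
\]
Then
\begin{align}
\phi_j(x)&=g_j-p(x)+\la\na f(x)-\na f(x^*),v^j\ra,\label{phi}\\
p(x)-p(x')&=\la\na f(x)-\na f(x'),x'\ra+\la\na f(x),x-x'\ra.\label{pdiff}
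\end{align}
If $|f(x)-f(x')|\le\delta^2$, smoothness gives $|\la\na f(x),x-x'\ra|\ls\delta^2+\|x-x'\|^2$. Consequently,
\begin{equation}\label{lip}
|\phi_j(x)-\phi_j(x')|\ls\|x-x'\|+\delta^2,\qquad|p(x)-p(x')|\ls(\|x\|+\|x'\|)\|x-x'\|+\delta^2.
\end{equation}

\begin{lemma}\label{lem:step}
Consider a step at $v^j$ from $(x,\lam)$ to $(x^+,\lam^+)$, with size $\alpha$, length $\ell=\|x^+-x\|$ and decrease $\Delta=f(x)-f(x^+)$. Under either rule:

(a) $\ell^2\le2\Delta$ and $|\alpha\phi_j(x)|\ls\Delta$.

(b) $-\phi_j(x^+)\ls\ell$. If $\lam_j^+>0$, then $|\phi_j(x^+)|\ls\ell$.

(c) $\|\lam^+-\lam\|_1=2|\alpha|(1-\lam_j)\le2\ell$.
\end{lemma}

\begin{proof}
For gradient steps, $\ell^2\le2\Delta$ follows from Lemma~\ref{lem:basic}. For exact line search it follows from strong convexity and $\la\na f(x^+),x-x^+\ra\ge0$. Smoothness gives $|\alpha\phi_j(x)|\le\Delta+\kappa\ell^2/2$.

For (b), $x^+$ minimizes, over a segment ending at $v^j$, a convex function whose gradient $G$ at $x^+$ satisfies $\|G-\na f(x^+)\|\le2\kappa\ell$. Thus $\la G,v^j-x^+\ra\ge0$. If $\lam_j^+>0$, then $x^+$ equals $v^j$ or is interior to the segment, so equality holds.

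For (c), use $1-\lam_j\le1-\la x,v^j\ra\le\|v^j-x\|$.
\end{proof}

Fix $t_0\ge1$ and an integer $T\ge s$. We may assume that $E:=\sqrt{h_{t_0}}>0$. Call the $T+4$ cycles starting at $x^{t_0}$ the \emph{window}, and assume that
\begin{equation}\label{slow}
h_{t_0}-h_{t_0+T+4}\le\delta_*^2,\qquad\delta_*:=\tau E/\sqrt T.
\end{equation}
We will impose finitely many conditions of the form $\tau\le(2\kappa)^{-c}$, and deduce that $T\ls s$. A choice $T=\lceil(2\kappa)^{c'}\rceil s$ with $c'$ large then contradicts \eqref{slow} and proves Proposition~\ref{prop}.

By Lemma~\ref{lem:basic}, $E\ls1$. Set $r=\|x^*\|+E$ and $m=\sqrt s\,E$. Then $s^{-1/2}\le r\ls1$, and every iterate $(x,\lam)$ in the window satisfies
\begin{equation}\label{window}
\begin{gathered}
f(x)-f^*\ge E^2/2,\qquad\|x-x^*\|\le\sqrt2E,\qquad\|x\|\le2r,\\
\|\lam-\lam^*\|_1\ls m,\qquad\la g,\lam\ra=\la\na f(x^*),x-x^*\ra\le E^2.
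\end{gathered}
\end{equation}

\subsection{Rescaled weights}
Number the individual steps by $n$, and let $(x_n,\lam_n)$ be the state after step $n$. If this step visits $v^j$ with $\alpha_n<1$, then
\begin{equation}\label{hom}
\sigma_n=\frac{\sigma_{n-1}}{1-\alpha_n},\quad w_n=\sigma_n\lam_n\qquad\text{give}\qquad w_n=w_{n-1}+\sigma_n\alpha_ne_j.
\end{equation}
Note that $\sigma_n$ is the sum of the entries of $w_n$. To keep this scale under control, we need the iterates to stay away from the origin.

\begin{lemma}\label{lem:norm}
Every iterate in the middle $T+2$ cycles of the window satisfies $\|x_n\|\asymp r$.
\end{lemma}

\begin{proof}
Only the lower bound is needed, and we may assume $\|x_n\|<\min\{r/2,1/8\}$. Then \eqref{window} gives $r\le5E$, so $\delta_*\le\tau Er\le5\tau E^2$. Take $\tau$ small enough that $\delta_*\le1/56$.

Choose a weighted median $k\in(n-M,n]$: the vertices visited in steps $n-M+1,\dots,k$ carry at least half of the weight $\lam_n$, and so do those visited in steps $k,\dots,n$. For $k\le n'<k+M$, the steps between $x_n$ and $x_{n'}$ visit distinct vertices. They avoid the first of these two sets if $n'\le n$, and the second if $n'>n$.

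Set $\sigma_n=1$ and use \eqref{hom} forward and backward in time. We show by induction on $|n'-n|$ that all these steps have $|\alpha|\le2\ell<1$, and that
\begin{equation}\label{diffuse}
\sigma_{n'}\ge1/2,\qquad\|x_{n'}-x_n/\sigma_{n'}\|\le12\delta_*.
\end{equation}
By the induction hypothesis, both endpoints of the newly included step have norm at most $1/4+14\delta_*\le1/2$. This gives $|\alpha|\le2\ell<1$. Half of the weight is untouched, so $\sigma_{n'}\ge1/2$. For $l$ between $n$ and $n'$ we have $w_l\le w_n+w_{n'}$ entrywise, so $\sigma_l\le3\sigma_{n'}$. Now \eqref{hom}, \eqref{bessel} and $\sum\ell^2\le2\delta_*^2$ prove \eqref{diffuse}.

The $M$ iterates $x_{n'}$ include, for each $j$, a point $x^{(j)}$ reached by a step at $v^j$. They lie within $12\delta_*$ of a line and have norm $O(R)$, where $R=\|x_n\|+\delta_*\ls E$. By convexity and Lemma~\ref{lem:step}(b),
\[
E^2/2\le-\sum_j\lam_j^*\phi_j(x_n)\le O(\delta_*)+\sum_j\lam_j^*\big(\phi_j(x^{(j)})-\phi_j(x_n)\big).
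\]
By \eqref{phi}, \eqref{lip} and Lemma~\ref{lem:chain}, the right side is $O(\delta_*+\|\lam^*\|R+R^2)$. Since $\|\lam^*\|=\|x^*\|\le5E$, we obtain $E^2\ls\tau E^2+E\|x_n\|$. For small $\tau$, this gives $\|x_n\|\gtrsim E\ge r/5$.
\end{proof}

Let $x^\circ$ be the starting point of the middle $T+2$ cycles. Fix a vertex maximizing $\la x^\circ,v^j\ra$ and call it \emph{special}. Starting with $\sigma=1$ at $x^\circ$, keep $\sigma$ unchanged at special steps and update it by \eqref{hom} at all other steps. In both cases put $w=\sigma\lam$.

\begin{lemma}\label{lem:scale}
Throughout the middle $T+2$ cycles, nonspecial steps satisfy $|\alpha|\le2\ell\le1/2$, and
\[
\sigma\asymp1,\qquad|\sigma-1|\ls m,\qquad\|w-\lam^*\|_1\ls m.
\]
\end{lemma}

\begin{proof}
We show by induction that $\|\sigma_nx_n-x^\circ\|\le\|x^\circ\|/10$. Suppose this holds before step $n$. Lemma~\ref{lem:norm} gives $\sigma\asymp1$ at all earlier iterates. A nonspecial vertex makes an angle of at least $45^\circ$ with $x^\circ$, hence of at least $39^\circ$ with $x_{n-1}$. Its distance from $x_{n-1}$ therefore exceeds $1/2$. This proves the bound on $\alpha_n$, and also $\sigma_n\le2\sigma_{n-1}$.

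Within any part of one cycle, up to step $n$, the vector $\sigma x$ changes by a sum $\sum\sigma\alpha v^j$ over distinct nonspecial vertices, plus at most one vector of length $\sigma\ell$. By \eqref{bessel} and Lemma~\ref{lem:step}(a),
\begin{equation}\label{move}
\|\text{change of }\sigma x\|\ls(\text{decrease of $f$ over these steps})^{1/2}.
\end{equation}
Summing over cycles and using Cauchy--Schwarz gives $\|\sigma_nx_n-x^\circ\|\ls\sqrt{T+2}\,\delta_*\ls\tau E\ls\tau\|x^\circ\|$. For small $\tau$, this closes the induction.

Finally, $|\sigma_n-1|\,\|x_n\|\le\|\sigma_nx_n-x^\circ\|+\|x^\circ-x_n\|\ls E$. Hence $|\sigma_n-1|\ls E/r\le m$, and the last assertion follows from \eqref{window}.
\end{proof}

Rotate the labels so that the special vertex is $v^1$, and regroup the steps accordingly. This leaves $T+1$ complete cycles, which we renumber $t=0,\dots,T$. Write $x^{t,j},w^{t,j},\sigma_{t,j}$ for the state after step $j$, and $p_{t,j}=p(x^{t,j})$. Let $\delta_t^2$ be the decrease of $f$ in cycle $t$. Put $\beta_{t,1}=0$ and $\beta_{t,j}=\sigma_{t,j}\alpha_{t,j}$ for $j\ge2$. Then
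\begin{equation}\label{beta}
\sigma_{t,j}-\sigma_{t,j-1}=\beta_{t,j},\qquad\|\beta_t\|\ls\delta_t,\qquad\|w^{t,1}-w^{t,0}\|_1\ls\delta_t.
\end{equation}
Define
\[
N=\lceil T/r^2\rceil,\qquad\vartheta=m/N,\qquad\eta_t=E/\sqrt T+\sqrt T(\delta_{t-1}+\delta_t)\quad(1\le t\le T).
\]
We will repeatedly use $\delta_t\le E\le\min\{r,m\}$ and
\begin{equation}\label{params}
\begin{gathered}
r\sqrt N\asymp\sqrt T,\qquad1/r\le\sqrt s\le\sqrt T\ls\sqrt N\ls T,\\
\sum_t\delta_t\ls E,\qquad\sum_t\eta_t^2\ls E^2,\qquad\sum_t\eta_t\ls\sqrt TE.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:radial}
(a) Let $x,x'$ be iterates with scales $\sigma,\sigma'$. If both are in cycle $t$, let $\delta=\delta_t$. If they are in cycles $t-1$ and $t$, let $\delta=\delta_{t-1}+\delta_t$. Then
\[
\|x-x'\|+\delta\asymp r|\sigma-\sigma'|+\delta,\qquad r(\sigma'-\sigma)\ls\delta+\big(p(x)-p(x')\big)_+/r.
\]
(b) For each $t$ there is $\zeta_t\in\R^M_+$ with $\|\zeta_t\|\ls E$ such that
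\[
|\phi_j(x^{t,j})-g_j+p_{t,j}|\ls\zeta_{t,j}+\delta_t\qquad\text{for all }j.
\]
In particular $p_{t,j}-g_j\ls\zeta_{t,j}+\delta_t$, and $|p_{t,j}-g_j|\ls\zeta_{t,j}+\delta_t$ if $w_j^{t,j}>0$.
\end{lemma}

\begin{proof}
By \eqref{move}, $x-x'=\theta x'+u$ with $\theta=\sigma'/\sigma-1$ and $\|u\|\ls\delta$. This gives the first relation in (a), and also the second if $\theta\|x'\|\le4\kappa\|u\|$. Otherwise $\theta>0$, and strong convexity gives
\[
\theta\la\na f(x)-\na f(x'),x'\ra\ge\|x-x'\|\big(\|x-x'\|-\kappa\|u\|\big)\ge\tfrac38\theta^2\|x'\|^2.
\]
By \eqref{pdiff} and convexity, $p(x)-p(x')\ge\frac38\theta\|x'\|^2-\delta^2$. This proves (a), since $\delta\ls r$.

The iterates of cycle $t$ lie within $O(\delta_t)$ of a line and within $\sqrt2E$ of $x^*$. Part (b) follows from Lemma~\ref{lem:chain} with $\hat x=x^*$, identity \eqref{phi} and Lemma~\ref{lem:step}(b).
\end{proof}

Let $J=\mathrm{supp}(\lam^*)\cup\{1\}$. We split the weights at height $\vartheta$ by defining
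\[
\nu_j(w)=\begin{cases}|w_j-\lam_j^*|+m\lam_j^*,&j\in J,\\(w_j-\vartheta)_+,&j\notin J,\end{cases}
\qquad
y_j(w)=\begin{cases}0,&j=1,\\\min\{w_j,\vartheta\},&j\ge2.\end{cases}
\]
By Lemma~\ref{lem:scale}, $s\vartheta\ls m$, and $\sigma|\lam_j-\lam_j^*|\le|w_j-\lam_j^*|+|\sigma-1|\lam_j^*$, every iterate satisfies
\begin{equation}\label{split}
\|\nu(w)\|_1+\|y(w)\|_1\ls m,\qquad|\lam_j-\lam_j^*|\ls\nu_j(w)+y_j(w).
\end{equation}

\subsection{Drift at the large weights}
The vertices with the smallest $g_j$ are visited when $\sigma$ is nearly maximal. This one-sided bound lets us control absolute drift by a telescoping sum.

\begin{lemma}\label{lem:heavy}
$\displaystyle\sum_{t=1}^T\sum_j\nu_j(w^{t,M})\,\|x^{t,j}-x^{t,M}\|\ls m\sqrt TE$.
\end{lemma}

\begin{proof}
Let $B$ consist of $\min\{N,M\}$ indices with the smallest values $g_j$, and set
\[
a_{t,j}=\frac r{|B|}\sum_{b\in B}(\sigma_{t,j}-\sigma_{t-1,b}).
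\]
We claim that, for all $j\in[M]$ and $1\le t\le T$,
\begin{equation}\label{gate}
(a_{t,j})_+\ls\eta_t,\qquad|a_{1,j}+\dots+a_{t,j}|\ls rm.
\end{equation}

Let $\delta=\delta_{t-1}+\delta_t$. Call step $(t',k)$ \emph{ordinary} if $k\notin B$ and $\zeta_{t',k}\le E/\sqrt N$. Cycles $t-1$ and $t$ contain $O(N)$ other steps, and the sum of $|\beta|$ over those steps is $O(\sqrt N\delta)$. Fix $b\in B$, and consider the steps after $(t-1,b)$ up to and including $(t,j)$. If none of them is ordinary with $\beta>0$, then $\sigma_{t,j}-\sigma_{t-1,b}\ls\sqrt N\delta$. This settles the first claim when $M\le N$.

Otherwise let $(t',k)$ be the last ordinary step with $\beta>0$. Then $\sigma_{t,j}-\sigma_{t',k}\ls\sqrt N\delta$. Since $w_k^{t',k}>0$ and $g_k\ge g_b$, Lemma~\ref{lem:radial}(b) gives
\[
p_{t-1,b}-p_{t',k}\ls\zeta_{t-1,b}+E/\sqrt N+\delta.
\]
By Lemma~\ref{lem:radial}(a), in both cases
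\[
r(\sigma_{t,j}-\sigma_{t-1,b})\ls r\sqrt N\delta+\big(\zeta_{t-1,b}+E/\sqrt N+\delta\big)/r.
\]
When $M>N$, the average of $\zeta_{t-1,b}$ over $B$ is $O(E/\sqrt N)$. The first claim now follows from \eqref{params}.

For the second claim, note that $\sigma_{t,j}-\sigma_{t-1,b}=\sum_{k>b}\beta_{t-1,k}+\sum_{k\le j}\beta_{t,k}$. Over any interval of cycles, $\sum_t\beta_t$ is the net change of $w$ minus the changes at special steps. Its $\ell_1$-norm is $O(m+\sum_t\delta_t)=O(m)$. This proves \eqref{gate}.

Put $\nu_t=\nu(w^{t,M})$. This vector has $O(s+m/\vartheta)=O(N)$ nonzero entries, and each $\nu_j$ is $1$-Lipschitz in $w_j$. Hence $\|\nu_t-\nu_{t-1}\|_1\ls\sqrt N\delta_t$ by \eqref{beta}. Using $|a|=2a_+-a$, summation by parts and \eqref{gate}, we get
\[
\sum_{t,j}\nu_{t,j}|a_{t,j}|\ls m\sum_t\eta_t+rm\Big(m+\sqrt N\sum_t\delta_t\Big)\ls m\sqrt TE.
\]
Similarly, $\sum_t|a_{t,M}|\ls\sum_t\eta_t+rm\ls\sqrt TE$. The lemma follows because $\|x^{t,j}-x^{t,M}\|\ls|a_{t,j}|+|a_{t,M}|+\delta_t$.
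\end{proof}

\subsection{Drift at the small weights}\label{sec:light}
The small weights may move quickly among many vertices, so summation by parts is not available. We use instead the potential
\[
Q(y)=\sum_{k<j}y_ky_j(g_k-g_j),
\]
which increases with drift, up to small errors.

\begin{lemma}\label{lem:light}
$\displaystyle\sum_{t=1}^T\sum_jy_j(w^{t,M})\,\|x^{t,j}-x^{t,M}\|\ls m\sqrt TE$.
\end{lemma}

\begin{proof}
At every iterate, $|Q(y)|\le\|y\|_1\la g,y\ra\ls mE^2$. Let $\varepsilon_{kj}=1$ for $k\le j$, and $\varepsilon_{kj}=-1$ for $k>j$. For vectors $y,y'$ with midpoint $\bar y$,
\begin{equation}\label{dQ}
Q(y')-Q(y)=\sum_{j,k}\bar y_j\,\varepsilon_{kj}(y_k'-y_k)(g_k-g_j).
\end{equation}
Fix a cycle $t\ge1$ and drop the index $t$. Thus, in this proof, $x^j$ means $x^{t,j}$.

\smallskip\noindent\emph{The special step.}
Let $\lam$ be the weights before this step, and let $\Gamma=\sum_{k\ge2}g_k\lam_k\le E^2$. The step multiplies each $w_k$, $k\ge2$, by $1-\alpha$. By \eqref{dQ} and \eqref{beta}, it changes $Q$ by $O(m|\alpha|\Gamma+E^2\delta)$. If $\lam_1\le1/2$, then $|\alpha|\ls\delta$ by Lemma~\ref{lem:step}(c). If $\lam_1>1/2$, then $g_1\le2E^2$, and we apply Lemma~\ref{lem:step}(a),(c) to the identity
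\[
\alpha\Gamma=\alpha(1-\lam_1)g_1-\alpha\phi_1(x^0)+\la\na f(x^0)-\na f(x^*),x^1-x^0\ra.
\]
In both cases $|\alpha|\Gamma\ls E\delta$. The special step therefore changes $Q$ by $O(mE\delta)=O(m\eta^2)$.

\smallskip\noindent\emph{The remaining steps.}
All indices now range over $2,\dots,M$. Take $y=y(w^1)$, $y'=y(w^M)$ and $\tilde\beta=y'-y$, and define
\[
R_j=\|x^j-x^1\|+\|x^j-x^M\|,\qquad Z=\sum_j\bar y_jR_j^2,\qquad H=\{k:\tilde\beta_k\ne\beta_k\}.
\]
We have $|\beta_k-\tilde\beta_k|\le|\beta_k|$. For $k\in H$ we have $\bar y_k\ge\vartheta/2$, so $|H|\ls N$.

Let $\pi_k=|\phi_k(x^{k-1})|$ if $w^k_k=0$, and $\pi_k=0$ otherwise. In the first case $\bar y_k\le|\beta_k|$. Lemmas~\ref{lem:step}(a) and \ref{lem:radial}(b), together with \eqref{lip}, give
\begin{equation}\label{drop}
\sum_k\bar y_k\pi_k\le\sum_k|\beta_k|\pi_k\ls\delta^2,\qquad|g_k-p_k|\ls\pi_k+\zeta_k+\delta.
\end{equation}
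Write \eqref{dQ} as $I_1-I_2+I_3$, where
\begin{gather*}
I_1=\sum_{j,k}\bar y_j\varepsilon_{kj}\beta_k(g_k-p_j),\qquad
I_2=\sum_{j,k}\bar y_j\varepsilon_{kj}(\beta_k-\tilde\beta_k)(g_k-p_j),\\
I_3=\sum_j\bar y_j(p_j-g_j)\sum_k\varepsilon_{kj}\tilde\beta_k.
\end{gather*}

(1) We have $\sum_{k=1}^Mw^i_k\phi_k(x^j)=\sigma_i\la\na f(x^j),x^i-x^j\ra$. Applying this with $i=1,j,M$ gives
\[
\sum_k\varepsilon_{kj}\beta_k\phi_k(x^j)=\sigma_1\la\na f(x^j),x^j-x^1\ra+\sigma_M\la\na f(x^j),x^j-x^M\ra.
\]
By strong convexity, the right side is at least $c_1R_j^2-O(\delta^2)$, where $c_1\gtrsim1$ is the same for all cycles. By \eqref{phi} and \eqref{bessel}, replacing $\phi_k(x^j)$ with $g_k-p_j$ changes the left side by $O(E\delta)$. Hence
\[
I_1\ge c_1Z-O(m\eta^2).
\]

(2) By \eqref{lip} and \eqref{drop}, $|g_k-p_j|\ls\pi_k+\zeta_k+\delta+r(R_k+R_j)$. Since $\sum_{k\in H}R_k^2\le2Z/\vartheta$, Cauchy--Schwarz gives
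\[
\sum_{k\in H}|\beta_k||g_k-p_j|\ls E\delta+\sqrt N\delta^2+r\delta\sqrt{Z/\vartheta}+r\sqrt N\delta R_j.
\]
Multiply by $\bar y_j$ and sum over $j$. Using \eqref{params}, we obtain
\[
|I_2|\ls m(E\delta+T\delta^2)+\sqrt T\delta\sqrt{mZ}\ls m\eta^2+\eta\sqrt{mZ}.
\]

(3) The quantity $A_j=|\sum_k\varepsilon_{kj}\tilde\beta_k|$ satisfies $A_j\le\|\tilde\beta\|_1\ls m$. By Lemma~\ref{lem:radial}(a), it also satisfies
\[
A_j\le|\sigma_j-\sigma_1|+|\sigma_M-\sigma_j|+\sum_{k\in H}|\beta_k|\ls R_j/r+\sqrt N\delta.
\]
Use the first bound for the term $\pi_j$ in \eqref{drop}, and the second for $\zeta_j+\delta$. Since $\bar y_j\le\vartheta$, Cauchy--Schwarz gives
\[
|I_3|\ls m\delta^2+\big(\sqrt\vartheta E+\sqrt m\,\delta\big)\big(\sqrt Z/r+\sqrt{mN}\,\delta\big)\ls m\eta^2+\eta\sqrt{mZ}.
\]

Combine (1)--(3), absorb $\eta\sqrt{mZ}$ by Young's inequality, and add the special step. Restoring the index $t$, we have
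\[
\tfrac{c_1}2Z_t\le Q(y(w^{t,M}))-Q(y(w^{t,0}))+O(m\eta_t^2).
\]
Summing gives $\sum_tZ_t\ls mE^2$. The sum in the lemma is therefore $O(\sum_t\sqrt{mZ_t})=O(m\sqrt TE)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
Let $1\le t\le T$, and let $\lam$ be the weights of $x^{t,M}$. If $\lam_j>\lam_j^*$, then $w_j^{t,j}>0$, because a zero weight stays zero until its next visit. Lemma~\ref{lem:step}(b) thus gives $(\lam_j-\lam_j^*)\phi_j(x^{t,j})\ls|\lam_j-\lam_j^*|\,\delta_t$ for every $j$. By convexity and \eqref{lip},
\[
E^2/2\le\sum_j(\lam_j-\lam_j^*)\phi_j(x^{t,M})\ls m\delta_t+\sum_j|\lam_j-\lam_j^*|\,\|x^{t,j}-x^{t,M}\|.
\]
Sum over $t$, and apply \eqref{split} and Lemmas~\ref{lem:heavy} and \ref{lem:light}. We get $TE^2\ls m\sqrt TE=\sqrt{sT}\,E^2$. Hence \eqref{slow} implies $T\ls s$, as required. \qed

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem \ref{thm:sublow} (1)}
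Let $M=2n$, and let $\theta_1>\dots>\theta_n$ be equally spaced from $\pi/3$ to $-\pi/6$. Visit first the vertices $(\cos\theta_k,\sin\theta_k)$ and then the vertices $(-\cos\theta_k,\sin\theta_k)$, each in the order $k=1,\dots,n$. Start at the origin, and take
\[
f(u,z)=u^2/2+\epsilon z,\qquad\epsilon=\frac n{8Kt}\le\frac14,\qquad K=16\cdot320^2.
\]
Here $L=1$, $D\le2$ and $f^*\le f(0,-1/2)=-\epsilon/2$. Since $f$ decreases along each step, we always have $z\le0$. For $v=(a,b)$ and $x=(u,z)$, put
\[
\chi_v(x)=\la\na f(x),x-v\ra=u(u-a)+\epsilon(z-b).
\]
Then
\begin{equation}\label{chi}
\chi_v(x+\alpha(v-x))=(1-\alpha)\big(\chi_v(x)-\alpha(a-u)^2\big).
\end{equation}

We first check that $|u|<\epsilon$ throughout. Under either rule, $\chi_v\ge0$ along a nonzero step. A step toward a vertex with $a>0$ increases $u$. It cannot reach $u=\epsilon$, because there $\chi_v\le\epsilon(\epsilon-a-b)<0$, as $a+b\ge(\sqrt3-1)/2$. The case $a<0$ is symmetric.

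It follows that $|a-u|\ge1/4$ and $\alpha<1$. A step with $\chi_v(x)>0$ therefore has $\alpha\ge\chi_v(x)/4$. By \eqref{chi}, it multiplies $\chi_v$ by at most $63/64$. At the first vertex of each arc, $\chi_v\le\epsilon(\epsilon+1/2-\sqrt3/2)<0$. Passing to the next vertex of the arc increases $\chi_v$ by at most $\sqrt2\epsilon\cdot\pi/(2(n-1))\le5\epsilon/n$. Hence $\chi_v\le320\epsilon/n$ before every step.

A step decreases $f$ by at most $(\chi_v)_+^2/(2(a-u)^2)\le8(\chi_v)_+^2$, so a cycle decreases it by at most $K\epsilon^2/n$. Thus $f\ge-\epsilon/8$ during the first $t$ cycles, and $h_t\ge3\epsilon/8$. \qed

\subsection{Proof of Theorem \ref{thm:sublow} (2)}
Use the same construction with $M=2n+2$, and let $R=2\sqrt n$. Insert the point $(R,-R/8)$ after the right arc and $(-R,-R/8)$ after the left arc. Let $V$ be the $2\times M$ matrix of all the points. Minimize $f(V\lam)$ over $\Delta_M$, starting from a point with $V\lam=0$. This objective is $10n$-smooth, and $V$ maps its exact line search iterates to exact line search iterates in the plane.

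We check that the new points give zero steps during the first $t$ cycles. On the trajectory of part (1), $f\ge-\epsilon/8$ and $|u|<\epsilon$ imply $z\ge-1/4$. After the step at $v=(\sqrt3/2,-1/2)$ we have $\chi_v\le0$. Hence $u(\sqrt3/2-u)\ge\epsilon/4$, so $u\ge\epsilon/4$. Therefore
\[
\chi_{(R,-R/8)}\le-\frac\epsilon4\cdot\frac{3R}4+\frac{\epsilon R}8<0.
\]
The left arc is symmetric, so the trajectory is unchanged. The optimal value is now at most $-\epsilon R/8$. Thus $h_t\ge\epsilon\sqrt n/8$, while $LD^2=20n$. \qed

\subsection{Proof of Theorem \ref{thm:linlow}}
Let $n=s-2$. For small $\eta>0$, let $x^*$ have $n$ entries $\eta$, then two entries $(1-n\eta)/2$, then zeros. Let $H$ be diagonal, with entries $\kappa$ in positions $n+1,n+2$ and $1$ elsewhere. Take
\[
f(x)=\tfrac12(x-x^*)^\top H(x-x^*)-\sum_{j\le s}x_j.
\]
Its minimizer on either set is $x^*$. On the face $F=\mathrm{conv}\{e_1,\dots,e_s\}$, the gap is $\frac12\|x-x^*\|_H^2$, where $\|z\|_H^2=z^\top Hz$. At points of $F$ near $x^*$, every other vertex has zero weight and a positive directional derivative, so its step is zero. The steps at $e_1,\dots,e_s$ are interior to their intervals. One cycle is therefore a smooth map of $F$ near its fixed point $x^*$. Its derivative $\Phi_\eta$ at $x^*$ is the product of the maps
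\[
z\mapsto z-\frac{\la Hz,e_j-x^*\ra}{q_j}(e_j-x^*),\qquad j=1,\dots,s,
\]
where $q_j=\|e_j-x^*\|_H^2$ for \eqref{els} and $q_j=\kappa\|e_j-x^*\|^2$ for \eqref{grad}.

As $\eta\to0$, $\Phi_\eta$ converges to a map $\Phi_0$. On vectors $z=(y,-\frac12\sum_ky_k,-\frac12\sum_ky_k,0)$, the last two factors of $\Phi_0$ act as the identity, and the others act by
\[
y_j\leftarrow y_j-\frac1q\Big(y_j+\frac\kappa2\sum_ky_k\Big),\qquad q\in\Big\{1+\frac\kappa2,\frac{3\kappa}2\Big\}.
\]
This is cyclic CD for a matrix with constant off-diagonal entries, as in \cite{SY}. Direct substitution shows that $y=(1,\omega,\dots,\omega^{n-1})$ gives an eigenvector with eigenvalue $\omega^n$ if $\omega\ne1$ and
\begin{equation}\label{char}
\omega^n=1-\frac{2(\omega-1)}{\kappa+2q(\omega-1)}.
\end{equation}
Put $\omega=\exp((2\pi\mathrm i+\xi)/n)$ with $|\xi|\le1$. Since $q\le3\kappa/2$, for large $n$ the principal logarithm of the right side of \eqref{char} is
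\[
\Lambda(\xi)=-\frac{2(2\pi\mathrm i+\xi)}{\kappa n}+O\Big(\frac1{\kappa n^2}\Big),
\]
with an absolute implied constant. For $s\ge s_0$, $\Lambda$ maps the closed unit disk continuously into itself, so it has a fixed point by Brouwer's theorem. This point solves \eqref{char}. Taking real parts gives $|\mathrm{Re}\,\xi|=O(1/(\kappa n^2))$, and hence $|\omega|^{2n}\ge\exp(-C/(\kappa s^2))$.

For the given $t$, the real or the imaginary part $z\ne0$ of the eigenvector satisfies $\|\Phi_0^tz\|_H^2\ge|\omega|^{2nt}\|z\|_H^2$. Choose $\eta$ small, and then start at $x^0=x^*+\epsilon z$ with $\epsilon$ small. By continuity, $h_t/h_0\ge\frac12|\omega|^{2nt}$. \qed

\section{Technical results}

\begin{lemma}\label{lem:basic}
For both algorithms, a gradient step of length $\ell$ decreases $f$ by at least $L\ell^2/2$. Under either rule, $h_1\le LD^2$.
\end{lemma}

\begin{proof}
Optimality in \eqref{grad} gives $\la\na f(x),x^+-x\ra\le-L\ell^2$, and the first claim follows from smoothness. Let $v^j$ have positive weight in a representation of $x^*$. Then $\la\na f(x^*),v^j-x^*\ra=0$, so $f(v^j)\le f^*+LD^2/2$. Comparing the step at $v^j$ with $\alpha=1$ gives $f(x^{0,j})\le f(v^j)+LD^2/2$.
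\end{proof}

In the next two lemmas, $S$ is $\Delta_d$ or $B_d$. The first is a standard sparsity estimate (compare \cite{GM}).

\begin{lemma}\label{lem:sparse}
Let $x^*\in S$ have $s$ nonzero entries and $\|x^*\|_1=1$. Let $\lam^*$ put weight $|x_i^*|$ on the vertex $\mathrm{sign}(x_i^*)e_i$. If $x=\sum_j\lam_jv^j$ with $\lam\in\Delta_M$, then $\|\lam-\lam^*\|_1\le2\sqrt s\,\|x-x^*\|$.
\end{lemma}

\begin{proof}
For $j\in\mathrm{supp}(\lam^*)$ we have $\lam_j^*-\lam_j\le\la x^*-x,v^j\ra$, and these $s$ vertices are orthonormal. Now use $\|\lam-\lam^*\|_1=2\sum_j(\lam_j^*-\lam_j)_+$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $x^{(1)},\dots,x^{(M)}\in S$ lie within distance $\delta$ of a line and within distance $R$ of $\hat x\in S$. There is $\zeta\in\R_+^M$ with $\|\zeta\|\le10LR$ such that
\[
|\la\na f(x^{(j)})-\na f(\hat x),v^j\ra|\le\zeta_j+3L\delta\qquad\text{for all }j.
\]
\end{lemma}

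\begin{proof}
Choose a maximal subfamily whose projections onto the line are pairwise more than $\delta$ apart. Order it along the line as $z_1,\dots,z_k$, and put $z_0=\hat x$. Every $x^{(j)}$ is within $3\delta$ of some $z_l$. For $l\ge2$, the distance $\|z_l-z_{l-1}\|$ is at most three times the distance between the projections. Hence $\sum_l\|z_l-z_{l-1}\|\le7R$. Take $\zeta_j=\sum_l|\la\na f(z_l)-\na f(z_{l-1}),v^j\ra|$. The triangle inequality and $\sum_j\la u,v^j\ra^2\le2\|u\|^2$ give $\|\zeta\|\le7\sqrt2\,LR$.
\end{proof}

\end{document}
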